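# The Optimal Exponent of the Saddle Point Algorithm with Predetermined Step Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the saddle point algorithm, that is, the projected extragradient method with separate trial and correction steps, on bilinear Lagrangeans over closed convex sets. Its 2N step lengths may be any nonnegative numbers which are fixed in advance and shared by the primal and dual variables. For every such choice, the worst-case restricted duality gap of the last iterate is at least $N^{-p_*/2-o(1)}$, where $p_*=\log_2(1+\sqrt2)$. The exponent $p_*/2\approx0.636$ is attained. The hard instances are linear programs over general polyhedral cones, of unrestricted dimension. Hence the rate of nearly $1/N$, known for unconstrained problems, does not extend to constrained ones.

**Key words** linear programming; saddle point algorithm; step length; lower bound

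## Preface

Korpelevich [1] introduced the extragradient method in 1976. In 1995 Shang, Zhang and Cheng [2, formula (41′)] described an LP version with a trial step $\rho_1$ and a correction step $\rho_2$, where $\rho_1$ may be much longer than $1/\|A\|$. They analysed it on a fixed set of positive variables. The iteration stores only the current point, so its speed is decided by the step lengths. How fast can it be made?

With equal constant steps the last iterate has the exact order $N^{-1/2}$ [3, 4], while averaging gives $1/N$ [5]. In 2026 Wu, Zheng, Cai and Luo [6] obtained $N^{-1+\delta}$ for unconstrained bilinear problems by varying the two step lengths. For gradient descent, the silver schedule of Altschuler and Parrilo gives $N^{-p_*}$ [7], also with projections [8], and this is now known to be optimal [11–14]. Those lower bounds do not answer our question. When $\rho_1$ varies, the iteration is not gradient descent on a fixed function.

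We prove that the error Err defined in Section 1 satisfies, for all $\delta>0$ and $N\ge3$,
$$c_\delta N^{-p_*/2-\delta}\le\inf \mathrm{Err}\le5N^{-p_*/2}.$$
The infimum is over all predetermined nonnegative schedules. The main result is the lower bound (Theorem 8), which puts no restriction on the size, ratio or order of the steps.

The proof builds a relay. A slow wave drives a gradient run that is moved only by the trial points. At a long step this run overshoots and launches the next wave. The wave can drive only runs whose function values stay bounded, so we need a gradient descent lower bound with that additional property (Theorem 5).

Chains of overshoots come from [11, 12], the use of submodularity from [12], and the bending of a run from [13]. The upper bound adapts the silver recursion [7–10] and shows that the lower bound is sharp.

The sections treat: (1) the iteration; (2) a division of steps into blocks; (3) bounded gradient runs; (4) the lower bound; (5) a matching schedule; and (6) the scope of the result.

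## 1 The Iteration and Its Proximal Form

Consider the Lagrangean
$$\mathcal L(x,y)=c^Tx+y^T(Ax+b),$$
maximized over $x\in\mathcal P$ and minimized over $y\in\mathcal Q$, where both sets are closed and convex. Put $z=(x,y)$, $Z=\mathcal P\times\mathcal Q$ and $F(z)=(-A^Ty-c,\ Ax+b)=Mz+F_0$. The matrix $M$ is skew. Writing $\alpha_t,\beta_t$ for $\rho_1,\rho_2$ and $\Pi$ for projection, the iteration is
$$w_t=\Pi_Z(z_t-\alpha_tF(z_t)),\qquad z_{t+1}=\Pi_Z(z_t-\beta_tF(w_t))\qquad(t=1,\dots,N).\tag1$$
For $w=(\bar x,\bar y)$ let
$$K(z,w)=\mathcal L(\bar x,y)-\mathcal L(x,\bar y)=\langle F(w),z-w\rangle=\langle F(z),z-w\rangle .$$

**Definition.** A *schedule* is a list of numbers $\alpha_t,\beta_t\ge0$. Its *error* Err is the supremum of $K(z_{N+1},w)$ over all finite-dimensional problems with $\|A\|\le1$, all saddle points $z^*$, and all $z_1,w\in Z$ within distance 1 of $z^*$.

Let $M$ now be a skew operator with $\|M\|\le1$ on a real Hilbert space, and let $G$ be proper, closed and convex. Consider
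$$w_t=\operatorname{prox}_{\alpha_tG}(z_t-\alpha_tMz_t),\qquad z_{t+1}=\operatorname{prox}_{\beta_tG}(z_t-\beta_tMw_t).\tag2$$
Here $v=\operatorname{prox}_{sG}(v_0)$ means $v_0-v\in s\,\partial G(v)$, and a zero step leaves the point unchanged.

**Theorem 1.** Suppose that $\partial G(z_1)\ne\emptyset$, that $-Mz^*\in\partial G(z^*)$, and that $z_1,w$ lie within distance $D>0$ of $z^*$. Then the iterates (2) satisfy
$$\mathrm{Err}\ge D^{-2}\big[\langle Mw,z_{N+1}\rangle+G(z_{N+1})-G(w)\big].$$
This holds even if $\mathcal P$ and $\mathcal Q$ are required to be polyhedral cones.

*Proof.* (1) Replace $G$ by the maximum of the supporting affine functions used in (2), the one at $z^*$, and one at $z_1$. Compress $M$ to the span of all the points, their images under $M$, and the subgradients. The iterates are unchanged and the bracket does not decrease.

(2) Let $Z'=\{(z,r):r\ge\delta G(z)\}$ and $F(z,r)=(Mz,1/\delta)$. Lift $z_1,z^*,w$ to the graph of $\delta G$. Then $z^*$ solves the variational inequality of $F$ on $Z'$, and on the graph $K$ equals the bracket.

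For $s>0$ and small $\delta$, the projection of $(v_0,\delta G(z)-s/\delta)$ lies on the graph. Its first component minimizes
$$\tfrac12\|v-v_0\|^2+sG(v)+\tfrac12\delta^2(G(v)-G(z))^2.$$
So the iterates (1) tend to the iterates (2) as $\delta\to0$. Intersect $Z'$ with a large box.

(3) Replace $Z'$ by the cone generated by $Z'\times\{L\}$. Append the coordinate $L$ to $z_1,z^*,w$, and the constant component $-\langle F(z^*),z^*\rangle/L$ to $F$. Then $(z^*,L)$ is a solution. After translation by $(0,-L)$, the cones converge to $Z'\times\mathbb R$ on bounded sets as $L\to\infty$. Hence the iterates and $K$ converge.

(4) Take this cone for both $\mathcal P$ and $\mathcal Q$, with $A=M$, $b=F_0$, $c=-F_0$. Started at $x=y$, formula (1) runs two copies of the preceding iteration. This doubles both $K$ and the squared distances. Rescaling the lengths completes the proof. ∎

## 2 Division of a Step Sequence into Blocks

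In Sections 2–4 fix $p\in(p_*,4/3]$ and put $\chi=4^{p-p_*}$. Then $p>5/4$ and $1<\chi<1.1$.

**Theorem 2.** Let $\ell_1,\dots,\ell_k>0$, and suppose that
$$b_i+\dots+b_{j-1}\ge(\ell_i+\dots+\ell_j)^p-(\ell_i^p+\dots+\ell_j^p)\qquad\text{for all } i<j.\tag3$$
If $V_k>0$ and $V_i=\chi V_{i+1}\ell_{i+1}^p/b_i$, then
$$\sum_iV_i^2\ell_i^{p+2}\le V_k^2\Big(\sum_i\ell_i\Big)^{p+2}.\tag4$$

*Proof.* (1) We first show that, for $x,y>0$ with $x+y=1$,
$$1-x^p-y^p\ge\chi(xy)^p.\tag5$$
Let $\nu=1/p_*$ and $\Phi(s)=s^\nu+\big(\frac{1-s}{1+s}\big)^\nu$. On $(0,1)$ the derivative $\Phi'$ has the sign of
$$g(s)=(\nu-1)\ln\frac s{1-s}+(\nu+1)\ln(1+s)-\ln2 .$$
In turn, $g'$ has the sign of the concave quadratic $(1+\nu)s(1-s)-(1-\nu)(1+s)$. At $s_0=\sqrt2-1$ we have $g=0$ and $g'>0$. So $s_0$ is the only interior local minimum of $\Phi$.

Since $\Phi(0)=\Phi(s_0)=\Phi(1)=1$, we get $\Phi\ge1$. With $s=x^{p_*}$ this gives $1-x^{p_*}-y^{p_*}\ge(xy)^{p_*}$. Because $xy\le1/4$, (5) follows.

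(2) A set $I\subset\{1,\dots,k-1\}$ joins $i$ to $i+1$ for each $i\in I$. Let $\Delta(I)$ be the sum of the right sides of (3) over the groups so formed. Joining two groups of weights $x,y$ adds $(x+y)^p-x^p-y^p$ to $\Delta$. This increment is increasing in $x$ and $y$, so $\Delta$ is supermodular.

By Edmonds' theorem [15], a vector with $\sum_{I}b_i\ge\Delta(I)$ for all $I$ dominates a convex combination of greedy vectors. A greedy vector lists the increments of $\Delta$ along some ordering of the indices. The left side of (4) is convex and nonincreasing in $b$. So we may assume that $b$ is greedy.

(3) We prove (4), together with $V_1\ell_1^p\le V_k(\sum\ell_i)^p$, by induction on $k$. Both are trivial for $k=1$. Normalize $V_k=\sum\ell_i=1$.

The last index $r$ in the ordering separates a left group of weight $x$ from a right group of weight $y$. Each group carries a greedy vector, and $b_r=1-x^p-y^p$. By induction and (5),
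$$V_r\le\chi y^p/b_r\le x^{-p},\qquad V_1\ell_1^p\le V_rx^p\le1 .$$
The left side of (4) is at most $V_r^2x^{p+2}+y^3$. It remains to show that $V_r^2x^{p+2}\le x(3-3x+x^2)$.

If $x\le1/16$, then $b_r\ge x-x^p\ge x/2$. So $V_r^2x^{p+2}\le4\chi^2x^p\le2.42x$, which suffices.

If $x\ge1/16$, then $V_r^2x^{p+2}\le x^{2/3}$. The function $x^{1/3}(3-3x+x^2)$ first increases and then decreases on $[0,1]$, and it is at least 1 at $x=1/16$ and at $x=1$. This suffices as well. ∎

Divide $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_k$. Given numbers $h_t\ge0$, let $b_i$ be the last $h_t$ of $B_i$, and let $s_i$ be the sum of the others.

**Theorem 3.** For each $a\ge1$ there is a constant $C=C(a,p)$ with the following property. For all $h_1,\dots,h_n\ge0$ and every probability vector $\mu$ on $\{1,\dots,n\}$, there are blocks and numbers $m_i\ge\max(a,s_i)$ such that $b_i\ge a$ for $i<k$ and
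$$\mu(B_i)V_i^2m_i\le Cn^p,\qquad\text{where } V_k=1,\quad V_i=\chi V_{i+1}m_{i+1}/b_i .$$

*Proof.* Choose $A_0$ with $(2^p-2)A_0^p\ge a$, and put $L=8A_0n$. Each block will have a weight $\ell_i$. We put $m_i=\ell_i^p$ and $y_i=V_i^2(\ell_i/L)^{p+1}$. For $t=n,n-1,\dots,1$ perform the following round.

(a) Add $\{t\}$ as a new first block, with weight 0.

(b) Raise the first weight continuously by the amount $A_0(1+n\mu_t)$.

(c) Go on raising it until $y_1\le1/3$.

Whenever (3) becomes an equality for $B_1,\dots,B_j$, unite these blocks and add their weights. (If $t<n$ and $h_t=0$, this happens at once with $j=2$ and changes no weight.) A union preserves (3), because equal amounts are removed from both sides. It also preserves $s_i\le\ell_i^p$, by the equality.

Consider $\Psi=\sum\ell_i(1-y_i)$. By (4), a union does not increase $\Psi$. The derivative of $\Psi$ in $\ell_1$ is $1-(p+2)y_1$. This is at most 1 in (b) and at most 0 in (c). Hence $\Psi\le2A_0n$ at all times.

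By (4) again, $\Psi\ge\frac34\sum\ell_i$ as long as $\sum\ell_i\le L/2$. So the total weight never reaches $L/2$, and every round ends.

Each final block was the first block at the end of some round, and neither it nor the blocks to its right have changed since. Thus $y_i\le1/3$. Also $\ell_i\ge A_0\max(1,n\mu(B_i))$. Therefore $\mu(B_i)V_i^2m_i\le L^{p+1}/(A_0n)$ and $m_i\ge a$. By (3) for two neighbouring blocks, $b_i\ge a$. ∎

## 3 Gradient Runs with Bounded Function Values

Define $\varepsilon<0.02$ by $(1+2\varepsilon)/(1-2\varepsilon)=\sqrt\chi$, and put
$$H=(7/\varepsilon^2)^{1/\varepsilon},\qquad a=(3+H/\varepsilon)/\varepsilon .$$
Let $\mathcal C\subset\mathbb R^2$ be the convex hull of $0$, the point $(1+\varepsilon,0)$, and the arc
$$(\cos\vartheta,\sqrt{1-\varepsilon}\,\sin\vartheta),\qquad0\le\vartheta\le\arccos\varepsilon .$$
Let $\varphi\ge0$ be its support function. Every $g\in\mathcal C$ has $g^{(1)}\ge\varepsilon g^{(2)}\ge0$, so
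$$\varphi(X,Y)=0\qquad\text{if } X\le-H/\varepsilon,\ Y\le H.\tag6$$
Call data $(h_t,\sigma_t)$ *admissible* if $h_t\ge0$, $0\le\sigma_t\le1$, and $h_t=0$ whenever $\sigma_t=0$. The next theorem is a version of the bending construction of [13] which allows $\sigma_t$ to vary.

**Theorem 4.** Given admissible data for $t=1,\dots,j$, let $s=\sum_{t<j}h_t$. There is a run
$$g_t\in\partial\varphi(\zeta_t-\sigma_tg_t),\qquad\zeta_{t+1}=\zeta_t-h_tg_t,\qquad\zeta_t=(X_t,Y_t),$$
such that $3=X_j\le X_t\le3+(1+\varepsilon)s$ and $1\le Y_t\le Y_1=H$ for $t\le j$. Moreover $g_j^{(1)}=\varepsilon$ and $g_j^{(2)}\ge1-\varepsilon$.

*Proof.* If $\sigma_t>0$, then $g_t=\Pi_{\mathcal C}(\zeta_t/\sigma_t)$. So, with $Y_1=H$, the value $X_j$ is continuous in $X_1$. Some $X_1\in[3,3+(1+\varepsilon)s]$ gives $X_j=3$. Both coordinates are nonincreasing, so $U_t=X_t-2\ge1$ for $t\le j$.

The vector $g_t$ maximizes over $\mathcal C$ the inner product with $(X',Y')=\zeta_t-\sigma_tg_t$, where $X'\ge U_t$ and $Y'\le Y_t$. On the arc, the maximizer has
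$$\tan\vartheta=\min\{\tan\arccos\varepsilon,\ \sqrt{1-\varepsilon}\,Y'_+/X'\}.$$
Hence, if $Y_t>0$, then $g_t^{(2)}U_t\le(1-\varepsilon)g_t^{(1)}Y_t$. For $t<j$ this gives
$$Y_{t+1}/Y_t\ge\varepsilon+(1-\varepsilon)U_{t+1}/U_t\ge(U_{t+1}/U_t)^{1-\varepsilon}.$$

As long as $U_t\ge H/\varepsilon$, we have $g_t=(1+\varepsilon,0)$, and $Y$ stays equal to $H$. Multiplying the last inequality from the first index with $U_t<H/\varepsilon$ onward, we get $Y_j\ge\varepsilon H^\varepsilon=7/\varepsilon$. So at $t=j$ we have $X'\le3$ and $Y'\ge6/\varepsilon$. The maximizer is then the upper end of the arc. ∎

**Definition.** A *trigger* for data $(h_t,\sigma_t)$, $t\le n$, consists of a finite convex function $f\ge0$ on a Euclidean space, a closed convex set $\mathcal X$, points $x_1,\dots,x_{n+1}\in\mathcal X$, and vectors $g_t$, such that:

(a) $g_t\in\partial f(\xi_t)$, where $\xi_t=x_t-\sigma_tg_t$, and $x_{t+1}=\Pi_{\mathcal X}(x_t-h_tg_t)$;

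(b) the ray $\mathbb R_+x_{n+1}$ lies in $\mathcal X$, $f$ vanishes on it, and $\langle x_{n+1},x_t\rangle\le0$ for $t\le n$.

Triggers for the same data can be *mixed* with weights $\lambda_j>0$. In the product space, multiply the vectors and the set of the $j$-th trigger by $\sqrt{\lambda_j}$, and use the function $\sum\lambda_jf_j(\cdot/\sqrt{\lambda_j})$. The result is a trigger whose function values and inner products are the weighted sums. A single weight rescales a trigger.

**Theorem 5.** There is a constant $C_1=C_1(p)\ge a$ such that all admissible data with $h_n\ge a$ have, for each $v>0$, a trigger with
$$f(x_t)+\|g_t\|^2\le C_1n^pv^2\quad(t\le n),\qquad f(x_n)\le av^2,\qquad\|x_{n+1}\|\ge vh_n/2.\tag7$$

*Proof.* By rescaling, take $v=1$. Fix a probability vector $\mu$, take the blocks of Theorem 3, and apply Theorem 4 to each block. Let $X^i$ be the initial abscissa of run $i$. After its last step $b_i\ge a$, this run has abscissa at most $-H/\varepsilon$ and ordinate $-b_i'$, where $b_i'\ge(1-2\varepsilon)b_i$.

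Define $v_0=0$, $v_k=1$, and $v_ib_i'=v_{i+1}(X^{i+1}+H/\varepsilon)$ for $1\le i<k$. Since $X^i+H/\varepsilon\le(1+2\varepsilon)m_i$,
$$v_i^2\le\chi^{-(k-i)}V_i^2.\tag8$$
Let $\mathcal X=\mathbb R_+^{k+1}$, $x_1=(v_1(X^1+H/\varepsilon),0,\dots,0)$, and
$$f(x)=\sum_{i=1}^kv_i^2\,\varphi\Big(\frac{x^{(i)}-v_{i-1}H}{v_i}-\frac H\varepsilon,\ H-\frac{x^{(i+1)}}{v_i}\Big).$$
By (6), term $j$ vanishes, and has the subgradient 0, whenever $x^{(j)}\le v_{j-1}H$ and $x^{(j+1)}\ge0$.

During $B_i$ the arguments of term $i$ follow run $i$. Indeed, Theorem 4 gives $x^{(i)}\ge0$ and $x^{(i+1)}\le v_iH$ at both $x_t$ and $\xi_t$, so inductively all other terms vanish. The projection can act only at the step $b_i$. That step leaves $0\le x^{(i)}\le v_{i-1}H$, and it starts run $i+1$ by the choice of $v_i$.

After step $n$, $f$ vanishes on the ray obtained by replacing the last coordinate of $x_{n+1}$ by any number at least $H$. Move the origin to the end point of this ray. We obtain a trigger which satisfies the last two conditions of (7). On $B_i$ it has $f(x_t)+\|g_t\|^2\le3v_i^2m_i$. By (8) and Theorem 3,
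$$\sum_t\mu_t\big(f(x_t)+\|g_t\|^2\big)\le C'n^p,\qquad C'=3C/(1-\chi^{-1}).\tag9$$

Consider all triggers which satisfy the last two conditions of (7). By mixing, their vectors $(f(x_t)+\|g_t\|^2)_{t\le n}$ form a convex set. Take $C_1>\max(C',a)$. If this set missed $(-\infty,C_1n^p)^n$, a separating hyperplane would give a probability vector contradicting (9). ∎

## 4 Application to the Saddle Point Iteration

Regard the complex space $L^2([0,1],3(1-s)^2ds)$ as a real Hilbert space. Let $J$ be multiplication by $is$, let $e=1$, and let $\psi(\tau)=\exp(-\tau J)e$. Then $J$ is skew, $\|J\|\le1$, $\|\psi\|=1$, and
$$\langle\psi(\tau),\psi(\tau')\rangle=r(\tau-\tau'),\qquad r(\tau)=6(\tau-\sin\tau)/\tau^3>0 .$$
For $\tau>0$,
$$r'(\tau)=-6\tau^{-4}\big[\tau(2+\cos\tau)-3\sin\tau\big]<0,$$
because $\tau-3\sin\tau/(2+\cos\tau)$ has derivative $(1-\cos\tau)^2/(2+\cos\tau)^2$. Put $\gamma=-r'(1)\in(0,1)$ and $c_0=\gamma^2/256$.

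Fix $\theta\ge1$. Call a step *long* if $\alpha_t\beta_t\ge\theta$ and $\beta_t\le4\alpha_t$. A long step has $\alpha_t\ge\sqrt\theta/2$. For consecutive steps numbered $1,\dots,n$, set
$$R=1+\frac1\theta\sum_{t<n}\beta_t(\alpha_t+\beta_t),\quad\omega=\frac{c_0}{R\sqrt\theta},\quad\eta=\frac{2c_0^2}R,\quad E=\frac{\gamma\omega^2}2,\quad\tau_t=\omega\sum_{j<t}\beta_j,$$
$$U=\{(m,u):\langle e,u\rangle\ge0,\ m\le\eta\langle e,u\rangle\},\qquad\Lambda(u)=\frac{(\langle\psi'(\tau_n),u\rangle-2\eta)_+}{2\omega}.$$
Here $m$ is a scalar and $U$ is a convex cone, with indicator function $I_U$. Given $\pi_t\in[0,E]$, define the *wave* by $(m_1,u_1)=(\eta,e)$ and
$$\begin{aligned}(\bar m_t,\bar u_t)&=\operatorname{prox}_{\alpha_t(I_U+\pi_t\Lambda)}(m_t,\ u_t-\alpha_t\omega Ju_t),\\(m_{t+1},u_{t+1})&=\Pi_U(m_t,\ u_t-\beta_t\omega J\bar u_t)\qquad(t<n).\end{aligned}\tag{10}$$
Put $\sigma_t=\Lambda(\bar u_t)/\alpha_t$, with $\sigma_t=0$ if $\alpha_t=0$.

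**Theorem 6.** For $t\le n$,
$$\|u_t-\psi(\tau_t)\|\le2\eta,\qquad\Lambda(u_t)=0,\qquad\|\bar u_t-u_t\|\le2\alpha_t\omega,\qquad\sigma_t\le1 .$$
If step $n$ is long, then $\sigma_n\ge\gamma^2/32$.

*Proof.* (1) Let $\delta_t$ be the distance from $(m_t,u_t)$ to the point $(\eta r(\tau_t),\psi(\tau_t))\in U$. Then $\delta_1=0$. Suppose that $\delta_t\le2\eta$. Since $r'(\tau_n-\tau_t)\le0$, we have $\Lambda(u_t)=0$. So the proximal map in (10) fixes $(m_t,u_t)$. This map is nonexpansive, so $\|\bar u_t-u_t\|\le2\alpha_t\omega$ and $\sigma_t\le1$.

By Taylor's formula for $\psi$,
$$\begin{aligned}\delta_{t+1}&\le\sqrt{1+\beta_t^2\omega^2}\,\delta_t+2\alpha_t\beta_t\omega^2+\tfrac12\beta_t^2\omega^2+\eta\big(r(\tau_t)-r(\tau_{t+1})\big)\\&\le\delta_t+2\omega^2\beta_t(\alpha_t+\beta_t)+\eta\big(r(\tau_t)-r(\tau_{t+1})\big).\end{aligned}$$
These increments sum to at most $2\omega^2\theta R+\eta=2\eta$. This closes the induction.

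(2) Let $\Delta=(\bar m_n-m_n,\bar u_n-u_n)$. We have $\|Ju_n+\psi'(\tau_n)\|\le2\eta\le\gamma/4$. The function $\pi_n\Lambda$ is Lipschitz with constant $\gamma\omega/4$.

Test the optimality of $(\bar m_n,\bar u_n)$ in the direction $(0,\psi(\tau_n+1))\in U$. Since $\langle\psi'(\tau_n),\psi(\tau_n+1)\rangle=\gamma$, we get $\|\Delta\|\ge\alpha_n\omega\gamma/2$. Testing it against the point $(m_n,u_n)$ then gives
$$\langle\psi'(\tau_n),\bar u_n-u_n\rangle\ge\frac{\|\Delta\|^2}{\alpha_n\omega}-2\eta\|\Delta\|\ge\frac{\alpha_n\omega\gamma^2}8 .$$
Also $\langle\psi'(\tau_n),u_n\rangle\ge-2\eta$, and a long step has $4\eta\le\alpha_n\omega\gamma^2/16$. Thus $\sigma_n\ge\gamma^2/32$. ∎

Mark $k\ge0$ long steps of a schedule. They cut it into $k$ *stages*, of lengths $n_1,\dots,n_k$, each ending in a marked step. The remaining steps, possibly none, form stage $k+1$. Define $R_i,\omega_i,\eta_i,U_i$ for each stage as above. For the last stage, $n-1$ is its number of steps.

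**Theorem 7.** There are $\theta_0\ge1$ and $c_1>0$, depending only on $p$, such that for $\theta\ge\theta_0$,
$$\mathrm{Err}\ge c_1^{k+1}\,\theta^{-1/2}\prod_{i\le k+1}R_i^{-2}\prod_{i\le k}\big(\theta/n_i^p\big)^{1/2}.\tag{11}$$

*Proof.* **(1) Fitting a trigger to a wave.** Fix a stage $i\le k$ and omit its index. Define $v>0$ by $C_1n^pv^2=E$. Each $\pi\in[0,E]^n$ determines, continuously, the admissible data $\sigma_t$ and $h_t=\alpha_t\beta_t\sigma_t$. By Theorem 6, $h_n\ge\gamma^2\theta/32\ge a$ if $\theta_0$ is large.

Let $\mathcal S(\pi)$ be the set of vectors $(E-f(\xi_t))_{t\le n}$ over all triggers for these data which satisfy (7). It lies in $[0,E]^n$, because $0\le f(\xi_t)\le f(x_t)$. It is nonempty by Theorem 5 and convex by mixing.

The map $\mathcal S$ has a closed graph. To see this, in any trigger replace $f$ by
$$\max\big\{0,\ \max_t\,[f(\xi_t)+\langle g_t,\cdot-\xi_t\rangle]\big\},$$
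and replace $\mathcal X$ by $\operatorname{conv}\{0,x_1,\dots,x_n\}+\mathbb R_+x_{n+1}$. All requirements then become finitely many nonstrict inequalities, continuous in the data, the numbers $f(\xi_t)$, and the vectors $x_t,g_t$. These vectors may be taken in $\mathbb R^{2n+1}$. They are bounded, since $\|g_t\|^2\le E$, $\|x_{t+1}-x_t\|\le h_t\|g_t\|$ and $\|x_{n+1}\|\le\|x_{n+1}-x_n\|$.

Kakutani's theorem [16] gives $\pi\in\mathcal S(\pi)$. Mix two copies of a corresponding trigger with weights $1/2$. Then $\pi_t=E-f(\xi_t)$ and $x_{n+1}=\kappa(\mathbf n+\mathbf n')$, where $\mathbf n,\mathbf n'$ are orthonormal and
$$\kappa\ge vh_n/\sqrt8\ge c\,R^{-1}(\theta/n^p)^{1/2},\qquad c=c(p)>0.\tag{12}$$
The quadrant spanned by $\mathbf n,\mathbf n'$ lies in $\mathcal X$, and $f$ vanishes on it. For $t\le n$, both $\langle\mathbf n,x_t\rangle$ and $\langle\mathbf n',x_t\rangle$ are nonpositive.

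**(2) The problem.** Give this stage a wave variable $u$ and two variables $x,y$ in the space of its trigger. Write $m'=\langle\mathbf n',x\rangle$ and $E_0=av^2\le E$. Let $G_i(u,y,m')$ be the larger of
$$\sup_{f(\xi)\le E}\big[\langle\xi,y\rangle+(E-f(\xi))\Lambda(u)\big]\quad\text{and}\quad\sup_{f(\xi)\le E_0}\langle\xi,y\rangle+(E-E_0)\Lambda(u)+\frac{\kappa m'}{2\beta_n}.$$
This function is closed, convex and nonnegative. It equals the first expression when $m'\le0$. Each of the following convex minorants touches $G_i$ at the points stated, and so supplies subgradients there.

(A) For $f(\xi)\le E$, the minorant $\langle\xi,y\rangle+(E-f(\xi))\Lambda(u)$ touches where $m'\le0$ and $y\in\Lambda(u)\,\partial f(\xi)$.

(B) The minorant $\langle x_n,y\rangle+(E-E_0)\Lambda(u)+\kappa m'/(2\beta_n)$ touches where $y=0$ and $E_0\Lambda(u)\le\kappa m'/(2\beta_n)$.

(C) For $f(\xi)=0$, the minorant $\langle\xi,y\rangle+G_i(u,0,m')$ touches where $y=0$.

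The last stage has only a wave variable. Superscripts now denote stages. Let $m^1$ be an additional scalar variable, and put $m^{i+1}=\langle\mathbf n_i,x^i\rangle$. Define amplitudes
$$d_1=1,\qquad d_{i+1}=d_i\kappa_i\eta_{i+1}/(1+\eta_{i+1}^2).\tag{13}$$
Let $M$ act by $u^i\mapsto\omega_iJu^i$, $(x^i,y^i)\mapsto(y^i,-x^i)$ and $m^1\mapsto0$. It is skew and $\|M\|\le1$. Let
$$G=\sum_{i\le k+1}I_{U_i}(m^i,u^i)+\sum_{i\le k}\Big[I_{\mathcal X_i}(x^i/d_i)+d_i^2\,G_i\big((u^i,y^i,m'^{\,i})/d_i\big)\Big].$$

Let $z^*$ have $x^i$ equal to $d_i$ times the first point of its trigger, and all other variables zero. By (A), $-Mz^*\in\partial G(z^*)$. Let $z_1$ differ from $z^*$ only in $(m^1,u^1)=(\eta_1,e)$. By (A), $\partial G(z_1)\neq\emptyset$.

**(3) The trajectory.** Proximal points are unique, so it suffices to exhibit subgradients in (2). We describe each stage with its variables divided by $d_i$. Every main iterate will have $y=0$. Thus, if $\xi$ denotes the subgradient used in the $y$ variable, the trial step gives $\bar y=\alpha_t(x-\xi)$. The correction gives $y^+=\beta_t(\bar x-\xi)$.

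*Before its turn* a stage rests at $u=0$, $x=x_1$. Use (A) with $\xi=x_1$ in both half steps.

*During its turn* $(m,u)$ follows (10) and $x$ follows the trigger. In the trial step use (A) with $\xi=\xi_t$. Then $\bar y=\alpha_t\sigma_tg_t=\Lambda(\bar u_t)g_t$, as (A) requires. The coefficient of $\Lambda$ is $\pi_t$, and $\bar x=x_t$.

For $t<n$, use (A) with $\xi=x_t$ in the correction. This is allowed because $\Lambda(u_{t+1})=0$, and we take the subgradient 0 of $\Lambda$. It gives $y^+=0$ and $x^+=\Pi_{\mathcal X}(x_t-\beta_t\bar y)=x_{t+1}$. So far $m^{i+1}\le0$, and the next wave is undisturbed.

*In the correction of the marked step* use (B). Let $(m,u)$ move to the proximal point $(m^+,u^+)$ for $I_U+(E-E_0)\Lambda$.

The vector $x_n-h_ng_n-x_{n+1}$ is normal to $\mathcal X$ at a relative interior point of the quadrant. Hence it is normal at every point of the quadrant. From $x_{n+1}$, the last term of (B) lowers $m'$ to $\kappa/2$. In unscaled variables, projection onto $U_{i+1}$ takes $(m^{i+1},u^{i+1})=(d_i\kappa_i,0)$ to $d_{i+1}(\eta_{i+1},e)$. This is the starting point of the next wave.

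It remains to check the condition in (B). The proximal map fixes $(m_n,u_n)$, so $\|u^+-u_n\|\le\beta_n\omega\|\bar u_n\|$. By Theorem 6, $\Lambda(u^+)\le\beta_n(1+\alpha_n)$. By (12), the required inequality $E_0\Lambda(u^+)\le\kappa^2/(4\beta_n)$ follows from
$$32a(1+\alpha_n)\le(\gamma^2\alpha_n/32)^2.$$
This holds if $\theta_0$ is large.

*After its turn* let $(m,u,m')$ follow (2) for the function $I_U(m,u)+G_i(u,0,m')$. This function does not depend on $m'$ when $m'\le0$, so $m'$ stays nonnegative. Each half step replaces $m^{i+1}$ by its minimum with the new value of $\eta_{i+1}\langle e,u^{i+1}\rangle\ge0$. So $m^{i+1}$ stays nonnegative too.

Hence $x$ and $\bar x$ remain in the quadrant, where $f=0$. Use (C) with $\xi=x$ in the trial step and $\xi=\bar x$ in the correction. Then $\bar y=y^+=0$, and the old wave has no influence on later stages.

The last wave follows (10) with $\pi=0$.

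**(4) The gap.** Let $\tau$ be the final value of $\tau_t$ in the last stage. Let $w$ differ from $z^*$ only in $u^{k+1}=\psi(\tau+1)$. Then $G(w)=0\le G(z_{N+1})$. Since every $y^i$ is zero, Theorem 6 gives
$$\langle Mw,z_{N+1}\rangle\ge\omega_{k+1}d_{k+1}(\gamma-2\eta_{k+1})\ge\gamma\,\omega_{k+1}d_{k+1}/2 .$$
By (12), (13) and Theorem 1 with $D=2$, we obtain (11). ∎

**Theorem 8.** For every $p>p_*$ there is $c_p>0$ such that every schedule of $N\ge1$ nonnegative pairs $(\alpha_t,\beta_t)$ has
$$\mathrm{Err}\ge c_pN^{-p/2}.$$
This holds even if $\mathcal P$ and $\mathcal Q$ are required to be polyhedral cones.

*Proof.* We may assume $p\le4/3$. Put $q_t=\alpha_t\beta_t$ if $\beta_t\le4\alpha_t$, and $q_t=0$ otherwise. Order these numbers as $q_{(1)}\ge q_{(2)}\ge\cdots$.

Let $C_2\ge\max(3,\theta_0)$ be a constant to be chosen. Let $k$ be the largest index with $q_{(k)}\ge C_2(N/k)^p$, or 0 if there is none. Set
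$$\theta=C_2\big(N/\max(k,1)\big)^p,\qquad B=\sum_t\ln(1+\beta_t^2/\theta).$$
Mark the $k$ steps with the largest $q_t$. They are long. Since $p>5/4$, summing $C_2(N/j)^p$ over $j>k$ gives
$$\sum_{t\text{ unmarked}}q_t\le(4k+5)\theta.\tag{14}$$

(1) Suppose that $B\ge720(k+1)$. On $\mathbb C=\mathbb R^2$ take $G=0$, $z_1=1$ and $M=i\omega$, where $\omega^2=s/\theta$ and $2\le s\le3$. Step $t$ multiplies $|z|^2$ by
$$(1-\alpha_t\beta_t\omega^2)^2+\beta_t^2\omega^2\ge(1+\beta_t^2/\theta)\min\{1,(1-q_ts/\theta)^2\}.$$
(For $\beta_t>4\alpha_t$, the left side is at least $1+\beta_t^2\omega^2/2$.) For $x\ge0$,
$$\int_2^3\ln\min\{1,|1-xs|\}\,ds\ge-72\min(x,1),$$
because the integral is at least $-6x$ when $x\le1/6$ and at least $-2/x$ otherwise.

By (14), the mean of $\ln|z_{N+1}|^2$ over $s$ is at least $B-720(k+1)\ge0$. So $|z_{N+1}|\ge1$ for some $s$. By Theorem 1, $\mathrm{Err}\ge\omega\ge\theta^{-1/2}$.

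(2) Suppose that $B<720(k+1)$. We have $\beta_t(\alpha_t+\beta_t)\le q_t+2\beta_t^2$. By (14),
$$\prod R_i\le\exp(4k+5+2B)\le\exp(1445(k+1)).$$
By the inequality of the arithmetic and geometric means, $\prod_{i\le k}(\theta/n_i^p)\ge C_2^k$. By (11),
$$\mathrm{Err}\ge c_2^{k+1}C_2^{k/2}\theta^{-1/2},\qquad c_2=c_1\exp(-2890).$$
The constant $c_2$ does not depend on $C_2$. Choosing $C_2\ge c_2^{-2}$, we get $\mathrm{Err}\ge c_2\theta^{-1/2}$.

In both cases $\theta\le C_2N^p$, which gives the bound. ∎

## 5 A Schedule Which Attains the Exponent

Let $\rho=1+\sqrt2$, $k\ge1$, $h=\rho^{k/2}$ and $P_j=\rho^j/(2h)$. Define lists
$$\mathcal B_0=(P_0),\qquad\mathcal B_{j+1}=(\mathcal B_j,\ P_j/\rho,\ \mathcal B_j).$$

**Theorem 9.** The schedule with $\alpha_t=h$ and correction steps $\mathcal B_k$ has $\mathrm{Err}\le2/h$. Consequently, for each $N\ge3$ some schedule has $\mathrm{Err}\le5N^{-p_*/2}$.

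*Proof.* Put $\Psi_z(u,v)=K(u,v)-\|v-z\|^2/(2h)$. The trial point $w_z=\Pi_Z(z-hF(z))$ maximizes $\Psi_z(z,\cdot)$ over $Z$. The maximum $\phi(z)\ge0$ is the regularized gap function [17]. For $v\in Z$,
$$\Psi_z(z,v)\le\phi(z)-\|v-w_z\|^2/(2h).\tag{15}$$
A change of centre obeys
$$\Psi_{z'}(u,v)-\Psi_{z'}(u',v')=\Psi_z(u,v)-\Psi_z(u',v')+\langle z'-z,v-v'\rangle/h.\tag{16}$$
Let $r_z$ be the distance from $-F(w_z)$ to the normal cone of $Z$ at $z$. A step $\beta$ from $z$ to $z'$ satisfies $\|z-z'\|\le\beta r_z$ and, for $u\in Z$,
$$\begin{aligned}2\beta[K(u,w_z)-K(z,w_z)]&+\|u-z\|^2-\|u-z'\|^2\\&\ge2\beta\langle F(w_z),z'-z\rangle+\|z'-z\|^2\ge-\beta^2r_z^2.\end{aligned}\tag{17}$$

Fix $j\le k$. Write $P=P_j$, $\epsilon=P/h\le1/2$ and $S=P^2\vartheta(\epsilon)$, where
$$\vartheta(\epsilon)=1-\frac{\rho\epsilon}{1+\epsilon/\sqrt2}>0.$$
We claim that, if $\mathcal B_j$ leads from $z$ to $z'$, then some $v\in Z$ satisfies
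$$2P[\Psi_{z'}(u,v)-\phi(z')]+\|u-z\|^2-\|u-z'\|^2\ge Sr_{z'}^2\qquad\text{for all }u\in Z.\tag{18}$$

(1) For $j=0$ take $v=w_z$. Let $\zeta=w_z-w_{z'}$ and $d=z-z'-PM\zeta$. The projection condition at $z'$ gives $\|d\|\ge Pr_{z'}$. By (15)–(17) and skewness, the left side of (18) is at least
$$\|d\|^2+P^2\|\zeta\|^2-4P^2\langle d,\zeta\rangle\ge(1-2\epsilon)\|d\|^2 .$$
Here $\epsilon\le1/(2\rho)$, so $1-2\epsilon\ge\vartheta(\epsilon)$.

(2) Assume (18) for some $j<k$, so that $\rho\epsilon\le1/2$. Let the three parts of $\mathcal B_{j+1}$ lead through $z\to a\to a'\to b$. Let $v_1,v_2$ be the points given by (18) for the first and last parts. Put
$$\beta=P/\rho,\qquad\delta=\|a-b\|,\qquad\Delta=\Psi_b(a,w_a)-\phi(b),\qquad T=Sr_b^2-\beta^2r_a^2 .$$
By (15) and (16), $\Psi_b(a,v_2)\le\Psi_b(a,w_a)+\delta^2/(2h)$. So (18) for the last part, at $u=a$, gives
$$2P\Delta\ge(1-\epsilon)\delta^2+T.\tag{19}$$
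Adding (17) for the middle step and (18) for the last part, both at $u=b$, gives $\delta^2\ge2\beta\Delta+T$. By (19),
$$(1+\epsilon/\sqrt2)\,\delta^2\ge\rho T.\tag{20}$$

Now add the inequalities of all three parts at a general $u$, and take $v=(Pv_1+\beta w_a+Pv_2)/(\rho P)$. Moving the first centre from $a$ to $b$ costs at most $2\epsilon\delta\|v_1-w_a\|$. Strong concavity of $\Psi_b(u,\cdot)$ gains at least $\epsilon\|v_1-w_a\|^2/(1+\rho)$. Hence, by (19) and (20), the left side of (18) for $j+1$ is at least
$$\begin{aligned}2\sqrt2P\Delta+T+Sr_a^2-(1+\rho)\epsilon\delta^2&\ge\rho T+Sr_a^2+\sqrt2\,(1-(1+\rho)\epsilon)\,\delta^2\\&\ge\rho^2\vartheta(\epsilon)T+Sr_a^2\\&=(\rho P)^2\vartheta(\epsilon)^2r_b^2 .\end{aligned}$$
For $\rho\epsilon\le1/2$ we have $\vartheta(\epsilon)^2\ge2\vartheta(\epsilon)-1\ge\vartheta(\rho\epsilon)$. This proves (18).

(3) Take $j=k$ and $u=z^*$. Since $K(z^*,v)\le0$ and $2P_k=h$, we get $h\phi(z')+\|z'-z^*\|^2\le1$. For $w\in Z$ with $\|w-z^*\|\le1$,
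$$K(z',w)\le\phi(z')+\|w-z'\|^2/(2h)\le2/h .$$
The list $\mathcal B_k$ has $2^{k+1}-1$ entries. Given $N\ge3$, take the longest list that fits and append zero steps. Then $2^k>N/4$, so $2/h\le2\rho N^{-p_*/2}$. ∎

## 6 Characteristics and Scope of the Result

(a) The optimal exponent of formula (1), over all predetermined nonnegative schedules, is $\frac12\log_2(1+\sqrt2)$.

(b) One long trial step, of the kind allowed in [2] and held constant, already attains it. Varying the trial step cannot improve the exponent.

(c) Constraints cost a power of $N$. Without them the same formula reaches every exponent below 1 [6].

(d) Theorem 9 covers ordinary LP problems. It holds from any initial point in $Z$ and does not depend on the dimension or on degeneracy.

(e) Theorem 8 uses general polyhedral cones, chosen after the schedule. It does not decide whether a better exponent is possible when the only projections are onto orthants.

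(f) Theorem 8 makes no claim about steps chosen during the run, negative steps, or different steps for the primal and dual variables.

## PUBLICATIONS

1. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, Vol. 12, 1976
2. Shang Yi, Zhang Guoguang, Cheng Mengjin. A Discussion of the Saddle Point Algorithm for Large Scale LP Problems. Journal of National University of Defense Technology, Vol. 17, No. 1, 1995
3. N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020
4. Y. Cai, A. Oikonomou, W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022
5. A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, Vol. 15, 2004
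6. Y. Wu, W. Zheng, Y. Cai, H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026
7. J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Mathematical Programming, 2025
8. J. Bok, J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. Conference on Learning Theory, 2025
9. B. Grimmer, K. Shu, A. L. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024
10. Z. Zhang, R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024
11. J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026
12. M. Jung, H. Cho, C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026
13. Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026
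14. Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026
15. J. Edmonds. Submodular functions, matroids, and certain polyhedra. Combinatorial Structures and Their Applications, Gordon and Breach, 1970
16. S. Kakutani. A generalization of Brouwer's fixed point theorem. Duke Mathematical Journal, Vol. 8, 1941
17. M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Mathematical Programming, Vol. 53, 1992
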